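# Estimation from One Sample of an Attractive Random Field without Mixing Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation when the $n$ responses are a single draw from an attractive (MTP₂) random field. We show that the conditional residuals of such a field are negatively dependent, whatever the graph and the temperature. Three results follow. First, for binary responses or sub-Poisson counts with bounded covariates, a penalized weighted score method has a pre-specified tuning parameter, and it attains the rate $\sqrt{s\log p/n}$ under a restricted curvature condition. Second, take any attractive exponential family on $\{0,1\}^n$ with $k$ parameters in a compact convex set and energy bounded by $B$. A convex program estimates its $n$ conditional probabilities with mean squared error $O((k\log(nB)/n)^{1/3})$, although pseudo-likelihood can be inconsistent in this class. Third, in the same class maximum likelihood attains $\sqrt{k/n}$ up to powers of $\log(nB)$, and the exponent $1/2$ cannot be improved.

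## 1 Introduction

Auto-models (Besag, 1974) extend logistic and Poisson regression to responses that influence each other, such as disease counts in neighbouring districts or choices in a social network. The law of each response, given all the others, follows a generalized linear model. Usually the network is observed only once, so all the information is contained in one dependent vector $y=(y_1,\dots,y_n)$.

For independent counts, Jia, Xie and Xu (2017) divided each term of the score by its standard deviation. As with the square-root Lasso (Belloni, Chernozhukov and Wang, 2011), the penalty level can then be fixed without knowing the intensities. Dependence seems to destroy this property, because the size of the score should now involve the unknown interactions.

The existing theory reflects this difficulty. For translation-invariant lattice models, pseudo-likelihood (Besag, 1975) is consistent at every temperature (Comets, 1992). For general networks, Chatterjee (2007) assumed an interaction matrix of bounded operator norm. Bounded row sums are assumed by Daskalakis, Dikkala and Panageas (2019) for regression, by Kandiros et al. (2021) and Mukherjee et al. (2024) for sparse regression, and by Dagan et al. (2021) for $k$-dimensional families of Ising models. Their constants depend on these bounds. Deb (2025) proved pivotal central limit theorems under regularity conditions on the conditional means, and Ba and Coeurjolly (2020) gave asymptotic results for penalized Gibbs point process models.

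In this paper we replace restrictions on the strength of the dependence by a restriction on its sign. We assume that raising one response never lowers the conditional mean of another. This covers ferromagnetic Ising models with arbitrary external fields, binomial and truncated Poisson fields with positive interactions, and supermodular interactions of any order. Under this assumption the weighted score of bounded covariates obeys a universal tail bound, so the tuning parameter can again be pre-specified.

The same inequality answers a broader question: can *every* attractive binary exponential family be fitted from one sample? Neither classical method settles this. The partition function is #BIS-hard to approximate (Goldberg and Jerrum, 2007), and we give a four-parameter ferromagnet in which pseudo-likelihood interpolates every sample. We construct a convex program that estimates the conditional probabilities consistently whenever $k\log(nB)=o(n)$, where $B$ bounds the energy. The inverse temperature thus enters only through a logarithm. We also determine the minimax exponent of this problem.

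Section 2 presents the residual inequality and the two estimators. Section 3 states the error bounds, Section 4 gives two examples, and Section 5 contains the proofs.

## 2 Weighted scores for attractive fields

### 2.1 Notations

Write $[n]=\{1,\dots,n\}$, $|y|=\sum_iy_i$ and $t_+=\max(t,0)$. The vector $y_I$ keeps the coordinates in $I$, and $y_{-i}$ omits coordinate $i$. The letter $C$ denotes absolute constants.

A function $H$ is *supermodular* if $H(y)+H(w)\le H(y\vee w)+H(y\wedge w)$, with coordinatewise maxima and minima. If $\phi(y,w)$ is supermodular on a finite sublattice of pairs, then $y\mapsto\max_w\phi(y,w)$ is supermodular (Topkis, 1978).

### 2.2 Pseudo-likelihood revisited

Let $\mathcal Y$ be $\{0,\dots,N\}$ or $\{0,1,\dots\}$. Let $P_\eta(v)\propto e^{\eta v}P_0(v)$, $\eta\in\mathbb R$, be an exponential family with support $\mathcal Y$, mean $m(\eta)$ and variance $m'(\eta)$. We consider strictly positive laws $\pi$ on $\mathcal Y^n$ such that
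$$y_i\mid y_{-i}\sim P_{\eta_i},\qquad \eta_i=\eta_i(y_{-i}),\qquad m_i=m(\eta_i).$$
We call $\pi$ *attractive* if every $\eta_i$ is nondecreasing in each coordinate. On $\{0,1\}^n$ we take $m(\eta)=1/(1+e^{-\eta})$, and attraction means that $\log\pi$ is supermodular.

The pseudo-likelihood $\prod_iP_{\eta_i}(y_i)$ multiplies the conditional laws as if they were independent. The next lemma shows in what sense this is justified.

**Lemma 2.1.** *Let $\pi$ be attractive and $J\subset[n]$. For $i\in J$, let $F_i(v,\eta)\ge0$ satisfy $\sum_vF_i(v,\eta)P_\eta(v)\le1$ for all $\eta$. Suppose that all $F_i$ are nondecreasing in $v$ and nonincreasing in $\eta$, or that all have the opposite monotonicities. Then*
$$\mathbb E\Big[\prod_{i\in J}F_i(y_i,\eta_i)\,\Big|\,y_{J^c}\Big]\le1.$$

For covariances this phenomenon is classical. It can be read from the precision matrix of an MTP₂ Gaussian law (Karlin and Rinott, 1983) and from the residual variance formulas of Baddeley, Møller and Pakes (2008).

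As an illustration, fix real numbers $c_i$ and take $F_i=P_{\eta+c_i}(v)/P_\eta(v)$. Applying the lemma separately to the positive and negative $c_i$, and then Cauchy–Schwarz, gives
$$\mathbb E\prod_{i=1}^n\big(P_{\eta_i+c_i}(y_i)/P_{\eta_i}(y_i)\big)^{1/2}\le1.$$
Besag's coding argument yields the exponent $1/\chi$, where $\chi$ is the chromatic number of the dependence graph. In this respect every attractive field behaves like a bipartite one.

### 2.3 Penalized weighted score method for sparse regression

Suppose that
$$\eta_i=o_i+x_i^T\beta^*,\qquad \beta^*\in\mathbb R^p,\tag{2.1}$$
where the offset $o_i$ and the vector $x_i$ are known functions of $y_{-i}$. An entry of $x_i$ may be an ordinary covariate. It may also be a neighbour sum $(Ay)_i$ in a candidate network $A$, in which case its coefficient is an unknown interaction strength. Let $S$ be the support of $\beta^*$ and $s=|S|\ge1$.

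For $\alpha\in(0,1)$ put $\tau=\log(2p/\alpha)/n$ and
$$\ell(v,\eta)=\int_0^\eta\frac{m(t)-v}{\sqrt{m(t)+\tau}}\,dt,\qquad f(\beta)=\frac1n\sum_{i=1}^n\ell(y_i,o_i+x_i^T\beta).$$
The loss is convex, since its second derivative in $\eta$ is $\ell''=m'(m+v+2\tau)/(2(m+\tau)^{3/2})$. It is also bounded below. Define
$$\hat\beta\in\arg\min_\beta\{f(\beta)+\lambda\|\beta\|_1\}.\tag{2.2}$$

For independent Poisson responses and $\tau=0$, this is the estimator of Jia, Xie and Xu, up to a rescaling of $\lambda$. The floor $\tau$ controls the residuals at sites with very small means. Untruncated Poisson conditionals admit no positive interaction (Besag, 1974), so dependent examples have $N<\infty$.

### 2.4 A convex method for general attractive families

Now let $\mathcal Y=\{0,1\}$ and
$$\pi_\theta(y)\propto e^{H_\theta(y)},\qquad H_\theta=H_0+\sum_{j=1}^k\theta_jT_j,\qquad\theta\in\Theta\subset\mathbb R^k,\tag{2.3}$$
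where every $H_\theta$ is supermodular. Write $m_i^\theta=\pi_\theta(y_i=1\mid y_{-i})$. With arbitrary statistics $T_j$, a fitted model can recover $y_i$ from $y_{-i}$ by a checksum. We prevent this by hiding many responses at once.

Assign the sites independently and uniformly to $K$ folds. For a fold $I$ and $q\in[0,1]^I$, let
$$\bar H_{\theta,I}(q)=\int_0^1H_\theta\big((1\{q_i>t\})_{i\in I},\,y_{I^c}\big)\,dt.$$
This is the Lovász extension. It is concave and piecewise linear, and it agrees with $H_\theta(\cdot,y_{I^c})$ at the vertices (Lovász, 1983). With $h(t)=-t\log t-(1-t)\log(1-t)$, put
$$U_I(\theta)=\max_{q\in[0,1]^I}\Big\{\bar H_{\theta,I}(q)+\sum_{i\in I}h(q_i)\Big\}-H_\theta(y),\tag{2.4}$$
and call the maximizer $(q_i^\theta)_{i\in I}$. Our estimator of the conditional probabilities is
$$\hat q_i=q_i^{\hat\theta},\qquad\hat\theta\in\arg\min_{\theta\in\Theta}\sum_IU_I(\theta).\tag{2.5}$$
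Singleton folds would give pseudo-likelihood. The maximum in (2.4) is the variational bound on the log partition function of Djolonga and Krause (2014); see also Shpakova and Bach (2016). We will show that it becomes accurate, on average, on small random folds of every attractive law.

Each $U_I$ is a maximum of affine functions of $\theta$, and evaluating $\bar H_{\theta,I}$ takes at most $n+1$ values of $H_\theta$. Suppose that $H_0$ and the $T_j$ are computable in polynomial time and that $\Theta$ is a polytope given by rational inequalities. Then the ellipsoid method solves (2.4) and (2.5) to any inverse polynomial accuracy in polynomial time.

## 3 Finite-sample and asymptotic bounds

We use the following conditions.

(I) The law of $y$ is attractive and satisfies (2.1), and $m'\le m$.

(II) Each entry of $x_i$ is an affine function of $y_{-i}$, possibly constant, and is bounded in absolute value by $R$ on $\mathcal Y^{n-1}$.

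(III) In (2.3), $\Theta$ is compact and convex. Every $H_\theta$, $\theta\in\Theta$, is supermodular and satisfies $\|H_\theta\|_\infty\le B$, where $B\ge1$.

The sub-Poisson condition $m'\le m$ holds for the Bernoulli, binomial, Poisson and truncated Poisson families. Conditions (I) and (II) do not bound the offsets or $\beta^*$.

**Lemma 3.1.** *Under (I) and (II), $\|\nabla f(\beta^*)\|_\infty\le6eR\sqrt\tau$ with probability at least $1-\alpha$. If the $x_i$ do not depend on $y$, then $6e$ may be replaced by $e$.*

Let $\rho_i=\min_{|t|\le1}\ell''(y_i,\eta_i+t)$, and define the restricted curvature of the sample by
$$\kappa^2=\min\Big\{\frac1n\sum_{i=1}^n\rho_i\min\{1,(x_i^Tu)^2\}:\ \|u\|_2=1,\ \|u_{S^c}\|_1\le3\|u_S\|_1\Big\}.$$

**Theorem 3.2 (Pre-specified tuning).** *Assume (I) and (II), and take $\lambda=34R\sqrt{\log(2p/\alpha)/n}$ in (2.2). With probability at least $1-\alpha$, whenever $3\lambda\sqrt s<\kappa^2$,*
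$$\|\hat\beta-\beta^*\|_2\le\frac{3\lambda\sqrt s}{\kappa^2},\qquad\|\hat\beta-\beta^*\|_1\le\frac{12\lambda s}{\kappa^2}.$$

**Remark 3.3.** A lower bound on $\kappa$ needs no mixing. Suppose that at least $\gamma n$ sites have $\rho_i\ge\gamma$. Suppose also that for some $t\le1$ and every admissible $u$, at most $\gamma n/2$ sites have $|x_i^Tu|<t$. Then $\kappa^2\ge\gamma^2t^2/2$. For binary responses, the first condition asks that a fraction of the sites not be frozen by their neighbours. The second is a small-ball property of the covariates.

We now drop all conditions on curvature and on the form of the statistics. The parameter need not be identifiable, so we estimate the conditional probabilities at the observed configuration. For an estimator $\hat m\in[0,1]^n$ define
$$\mathcal R(\hat m,\theta)=\mathbb E_\theta\,\frac1n\sum_{i=1}^n(\hat m_i-m_i^\theta)^2,\qquad L=\log(5nB).$$
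The expectation includes any randomness used by the estimator.

**Theorem 3.4 (Convex estimation).** *Assume (III). For every $\theta^*\in\Theta$ and $K\ge1$, the estimator (2.5) satisfies*
$$\mathcal R(\hat q,\theta^*)\le C\Big(\frac1{\sqrt K}+\frac{KkL}n\Big).$$
*In particular, $K=\lceil(n/(kL))^{2/3}\rceil$ gives $\mathcal R(\hat q,\theta^*)\le C(kL/n)^{1/3}$.*

**Theorem 3.5 (Minimax exponent).**

*(i) Assume (III), and let $\tilde\theta$ maximize $\pi_\theta(y)$ over $\Theta$. For every $\theta^*\in\Theta$,*
$$\mathcal R(m^{\tilde\theta},\theta^*)\le CL^{5/2}\sqrt{k/n}.$$

*(ii) For every $\gamma\in(0,1/2)$ there is $c_\gamma>0$ with the following property. For all $1\le k\le n$, some family satisfying (III) with $B=2n$ has*
$$\inf_{\hat m}\sup_{\theta\in\Theta}\mathcal R(\hat m,\theta)\ge c_\gamma(k/n)^{1/2+\gamma}.$$

**Corollary 3.6 (Asymptotic).** *For any sequence of families satisfying (III) with $k\log(nB)=o(n)$, the choice of $K$ in Theorem 3.4 gives $\sup_\theta\mathcal R(\hat q,\theta)\to0$.*

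**Remark 3.7.** We do not know whether a polynomial-time method can reach the exponent $1/2$. Also, Theorem 3.4 concerns $\hat q$ and makes no claim about the plug-in probabilities $m^{\hat\theta}$.

## 4 Examples

**Attraction cannot be omitted.** Let $n$ be even, $M=|y|-n/2$ and $\pi_\beta(y)\propto\exp(\beta M-M^2)$ on $\{0,1\}^n$. This is (2.1) with $p=1$ and $x_i=1$, but the interaction is repulsive. By symmetry, $\pi_1$ and $\pi_{-1}$ give equal probability to each configuration with $M=0$. These configurations have total probability at least $(\sum_{j\in\mathbb Z}e^{j-j^2})^{-1}>0.4$. On them $\eta_i=\beta+2y_i-1$, so no site is frozen, and the two laws have conditional probabilities that differ by a constant at every site. Hence neither $\beta$ nor these probabilities can be estimated consistently.

**Pseudo-likelihood can fail under (III).** Let $n\ge2$, $\sigma_i=2y_i-1$, and
$$H_\theta=\theta_1\sum_{i<j}\big((i-j)^2-1\big)\sigma_i\sigma_j+\sum_i(\theta_2+\theta_3i+\theta_4i^2)\sigma_i,$$
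with $\theta_1\in[0,n]$ and the other parameters in $[-n^4,n^4]$. This ferromagnetic Ising family satisfies (III) with $k=4$ and $B=4n^7$. For every sample,
$$\sum_{j\ne i}\big((i-j)^2-1\big)\sigma_j=\sigma_i+\sum_{j=1}^n\big((i-j)^2-1\big)\sigma_j.$$
The last sum is a quadratic in $i$ with coefficients of size at most $n^3$. Take $\theta_1=n$ and cancel this quadratic using $\theta_2,\theta_3,\theta_4$. Then $\eta_i=2n\sigma_i$ for all $i$. Every maximizer of the pseudo-likelihood therefore has fitted probabilities within $ne^{-2n}$ of $y_i$. At $\theta^*=0$ its risk tends to $1/4$, whereas Theorem 3.4 gives risk $O((\log n/n)^{1/3})$.

## 5 Proofs

**Proof of Lemma 2.1.** Fix $i\in J$, let $G=\prod_{j\in J\setminus\{i\}}F_j(y_j,\eta_j)$, and condition on $y_{-i}$. Each $\eta_j$ is nondecreasing in $y_i$, so $F_i$ and $G$ are monotone functions of $y_i$ in opposite directions. Chebyshev's association inequality gives
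$$\mathbb E[F_iG\mid y_{-i}]\le\mathbb E[F_i\mid y_{-i}]\,\mathbb E[G\mid y_{-i}]\le\mathbb E[G\mid y_{-i}].$$
Thus deleting a factor cannot decrease the expectation given $y_{J^c}$. Delete the factors one at a time. ∎

**Proof of Lemma 3.1.** Put $r_i=(y_i-m_i)/\sqrt{m_i+\tau}$, so that $\nabla f(\beta^*)=-n^{-1}\sum_ix_ir_i$. The residual $r_i$ is increasing in $y_i$ and decreasing in $\eta_i$. Since $0\le(\log m)'\le1$, for every real $t$,
$$\log\mathbb E[e^{t(y_i-m_i)}\mid y_{-i}]=\int_0^t\big(m(\eta_i+u)-m_i\big)du\le m_i(e^t-1-t).$$
Also $e^t-1-t\le(e-2)t^2$ for $|t|\le1$. Hence $\mathbb E[e^{cr_i}\mid y_{-i}]\le e^{(e-2)\tau}$ when $|c|\le\sqrt\tau$.

Let $J\subset[n]$, and let $c_i$, $i\in J$, be functions of $y_{J^c}$ with $|c_i|\le\sqrt\tau$. Condition on $y_{J^c}$ and apply Lemma 2.1 to the positive and the negative $c_i$ separately. By Cauchy–Schwarz,
$$\mathbb E\exp\Big(\frac12\sum_{i\in J}c_ir_i\Big)\le e^{(e-2)n\tau/2}.\tag{5.1}$$
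For fixed covariates, take $J=[n]$ and $c_i=\pm\sqrt\tau x_{ij}/R$. Markov's inequality gives
$$\mathbb P\Big(\pm\sum_ix_{ij}r_i>eRn\sqrt\tau\Big)\le e^{-n\tau}=\frac\alpha{2p},$$
and a union bound finishes this case.

For affine covariates we use the standard decoupling by a random subset. Let $J$ be uniform among subsets of $[n]$, and let $y^J$ be $y$ with its coordinates in $J$ set to zero. Since $x_{ij}$ is affine and does not involve $y_i$,
$$x_{ij}(y)=\mathbb E_J\big[1\{i\in J\}\,\tilde x_{ij}\big],\qquad\tilde x_{ij}=4x_{ij}(y^J)-2x_{ij}(0).$$
Here $\tilde x_{ij}$ is a function of $y_{J^c}$ bounded by $6R$. Apply Jensen's inequality in $J$ and then (5.1). The previous argument goes through with $6R$ in place of $R$. ∎

**Proof of Theorem 3.2.** Work on the event $\|\nabla f(\beta^*)\|_\infty\le\lambda/2$ from Lemma 3.1. Let $\delta$ lie on the segment from $0$ to $\hat\beta-\beta^*$. By convexity, the penalized objective at $\beta^*+\delta$ is at most its value at $\beta^*$. Hence
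$$0\le D(\delta):=f(\beta^*+\delta)-f(\beta^*)-\nabla f(\beta^*)^T\delta\le\tfrac32\lambda\|\delta_S\|_1-\tfrac12\lambda\|\delta_{S^c}\|_1.$$
So $\delta$ lies in the cone defining $\kappa$. If $\|\delta\|_2\le1$, Taylor's formula gives
$$D(\delta)\ge\frac1{2n}\sum_i\rho_i\min\{1,(x_i^T\delta)^2\}\ge\tfrac12\kappa^2\|\delta\|_2^2.$$
Therefore $\|\delta\|_2\le3\lambda\sqrt s/\kappa^2<1$. No point of the segment has norm one, so the bound applies to its endpoint. Finally, $\|\delta\|_1\le4\sqrt s\|\delta\|_2$. ∎

The main step towards Theorem 3.4 is the following bound on the cost of hiding a random set of responses.

**Lemma 5.1.** *Let $y\sim\pi\propto e^H$ be attractive on $\{0,1\}^n$, and put $\Lambda_i=-\log\pi(y_i\mid y_{-i})$. Let $I$ contain each site independently with probability $\epsilon\le1/2$. Then the quantity (2.4), computed from $H$, satisfies*
$$\mathbb EU_I\le\epsilon\sum_i\mathbb E\Lambda_i+Cn\epsilon^{3/2}.$$

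**Proof.** *Step 1: separating upward and downward changes.* We have $h(q)=\int_0^q\log\frac{1-t}t\,dt$. For $t$ uniform on $(0,1)$, the variable $z=\log\frac{1-t}t$ is standard logistic and has mean zero. Put $\phi(w)=H(w)+z|w|$. Moving the maximum in (2.4) inside the integral gives
$$U_I\le\mathbb E_z\max_{w:\,w_{I^c}=y_{I^c}}\{\phi(w)-\phi(y)\}.$$
By supermodularity,
$$\phi(w)-\phi(y)\le[\phi(w\vee y)-\phi(y)]+[\phi(w\wedge y)-\phi(y)].$$
Thus the maximum is at most
$$W_I(y)=\max\{\phi(w)-\phi(y):w\ge y,\ w_{I^c}=y_{I^c}\}$$
plus the corresponding maximum over $w\le y$. The reflection $(y,z)\mapsto(1-y,-z)$ preserves attraction and exchanges these two terms. Since $\Lambda_i=(1-y_i)\log(1+e^{\eta_i})+y_i\log(1+e^{-\eta_i})$, it suffices to prove
$$\mathbb EW_I\le\epsilon\sum_i\mathbb E\big[(1-y_i)\log(1+e^{\eta_i})\big]+Cn\epsilon^{3/2}.\tag{5.2}$$

*Step 2: an auxiliary attractive law.* Fix $z$ and $I$, and let
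$$\tilde H(y)=H(y)+W_I(y)=\max\{H(w)+z|w|-z|y|:w\ge y,\ w_{I^c}=y_{I^c}\}.$$
The admissible pairs $(y,w)$ form a sublattice, so $\tilde\pi\propto e^{\tilde H}$ is attractive. Let $\tilde\eta_i$ be its conditional log-odds. For $i\notin I$,
$$\tilde\eta_i\ge\eta_i,\qquad W_{I\cup\{i\}}-W_I=(1-y_i)(\tilde\eta_i+z)_+.\tag{5.3}$$
For the inequality, take $y$ with $y_i=0$ and an optimal $w$. Setting coordinate $i$ to one in both vectors gives $\tilde\eta_i(y_{-i})\ge\eta_i(w_{-i})\ge\eta_i(y_{-i})$. The identity follows by maximizing separately over the admissible values of $w_i$.

Next, bound the maximum in $e^{W_I}$ by a sum over $w$ and exchange the order of summation. This gives $\mathbb E_\pi e^{W_I}\le\sum_w\pi(w)(1+e^z)^{|I|}$. Since $W_I\ge0$,
$$\mathrm{KL}(\pi\|\tilde\pi)=\log\mathbb E_\pi e^{W_I}-\mathbb E_\pi W_I\le|I|\log(1+e^z).\tag{5.4}$$

*Step 3: comparing the two laws by a weighted score.* Let $\psi(\eta)=e^{\eta/2}$ for $\eta\le0$ and $\psi(\eta)=1+\eta/2$ for $\eta\ge0$. Put
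$$g(v,\eta)=\psi(\eta)\,(1-v-ve^{-\eta}),\qquad v\in\{0,1\}.$$
For $\eta\le0$ this is minus the Pearson residual. The function $g$ is decreasing in $v$, increasing in $\eta$, and has mean zero under $P_\eta$. Moreover,
$$\mathbb E_{P_\eta}[g^2e^{g_+}]\le\min(1,e^{-\eta})\,\psi^2e^\psi+e^{-\eta}\psi^2\le4+1.$$
Since $e^x\le1+x+x^2e^{x_+}/2$, we get $\mathbb E_{P_\eta}e^{tg}\le e^{3t^2}$ for $0\le t\le1$. Lemma 2.1, applied to $\tilde\pi$, gives
$$\mathbb E_{\tilde\pi}\exp\Big(\sqrt\epsilon\sum_{i\notin I}g(y_i,\tilde\eta_i)\Big)\le e^{3n\epsilon}.$$
Use the inequality $\mathbb E_\pi\xi\le\log\mathbb E_{\tilde\pi}e^\xi+\mathrm{KL}(\pi\|\tilde\pi)$ together with (5.4), and subtract $\mathbb E_\pi g(y_i,\eta_i)=0$. Each difference $g(y_i,\tilde\eta_i)-g(y_i,\eta_i)$ is nonnegative by (5.3). Keeping those with $y_i=0$, we obtain
$$\mathbb E_\pi\sum_{i\notin I}(1-y_i)\big[\psi(\tilde\eta_i)-\psi(\eta_i)\big]\le3n\sqrt\epsilon+\frac{|I|\log(1+e^z)}{\sqrt\epsilon}.\tag{5.5}$$

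*Step 4: integrating over the density of $I$.* On $[-z,\infty)$ we have $\psi'\ge e^{-z_+/2}/2$. Hence
$$(\tilde\eta_i+z)_+\le(\eta_i+z)_++2e^{z_+/2}\big[\psi(\tilde\eta_i)-\psi(\eta_i)\big].$$
Keep $z$ fixed, and let $I$ have density $t\le\epsilon$. Differentiating the product measure and using (5.3) and (5.5),
$$\begin{aligned}\frac d{dt}\mathbb EW_I&=\frac1{1-t}\,\mathbb E\sum_{i\notin I}\big(W_{I\cup\{i\}}-W_I\big)\\&\le\sum_i\mathbb E\big[(1-y_i)(\eta_i+z)_+\big]+4n\sqrt\epsilon\,e^{z_+/2}\big(3+\log(1+e^z)\big).\end{aligned}$$
Integrate over $t\in[0,\epsilon]$, noting that $W_\emptyset=0$, and average over $z$. We have $\mathbb E_z(\eta+z)_+=\log(1+e^\eta)$. The last term is integrable because the logistic tail decays like $e^{-z}$. This proves (5.2). ∎

For the next two theorems, fix a set $\mathcal N\subset\Theta$ such that every $H_\theta$ is within $1/n$ in supremum norm of some $H_{\theta'}$, $\theta'\in\mathcal N$. The functions $H_\theta$ form a set of dimension at most $k$ and diameter at most $2B$. A volume argument therefore allows $|\mathcal N|\le(1+4nB)^k\le e^{kL}$.

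**Proof of Theorem 3.4.** The risk is at most one, so we may assume $K\ge2$.

Since $h'$ is infinite at $0$ and $1$, the maximizer $q=q^\theta$ in (2.4) is interior. Therefore $\zeta=(\log\frac{q_i}{1-q_i})_{i\in I}$ is a supergradient of $\bar H_{\theta,I}$ at $q$, and $H_\theta(y)\le\bar H_{\theta,I}(q)+\zeta^T(y_I-q)$. Using $h(q_i)+\zeta_iq_i=-\log(1-q_i)$, we get
$$U_I(\theta)\ge-\log Q_\theta(y_I),\qquad Q_\theta(y_I)=\prod_{i\in I}q_i^{y_i}(1-q_i)^{1-y_i}.\tag{5.6}$$
Let $\theta'\in\mathcal N$ approximate $\hat\theta$. Since $h''\le-4$, strong concavity gives, for each fold,
$$U_I(\theta')\le U_I(\hat\theta)+2,\qquad\sum_{i\in I}(q_i^{\theta'}-\hat q_i)^2\le\tfrac12.\tag{5.7}$$

Condition on the folds and fix one fold $I$. Let $\nu$ be the true law of $y_I$ given $y_{I^c}$. For $i\in I$, let $\bar m_i$ be the true mean of $y_i$ given $y_{I^c}$ and the $y_j$ with $j\in I$, $j<i$.

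We use the usual exponential argument for likelihood ratios (see Zhang, 2006). For fixed $\theta$, the vector $(q_i^\theta)_{i\in I}$ depends only on $y_{I^c}$. The Hellinger affinity of two Bernoulli laws with means $q$ and $\bar m$ is at most $e^{-(q-\bar m)^2/2}$. Successive conditioning thus shows that
$$\xi_\theta=\frac12\sum_{i\in I}(q_i^\theta-\bar m_i)^2+\frac12\log\frac{Q_\theta(y_I)}{\nu(y_I)}$$
satisfies $\mathbb Ee^{\xi_\theta}\le1$. Hence $\mathbb E\max_{\theta\in\mathcal N}\xi_\theta\le kL$. By (5.6) and (5.7),
$$\mathbb E\sum_{i\in I}(q_i^{\theta'}-\bar m_i)^2\le2kL+2+\mathbb E\big[U_I(\hat\theta)+\log\nu(y_I)\big].$$
Write $m_i=m_i^{\theta^*}$. Since $\bar m_i$ is a function of $y_{-i}$, Pinsker's inequality gives
$$-\mathbb E\log\nu(y_I)\ge\sum_{i\in I}\mathbb E\big[\Lambda_i+2(m_i-\bar m_i)^2\big].$$
Sum over the folds, use the minimality of $\hat\theta$, and average over the partition. Each fold has density $1/K$, so Lemma 5.1 yields
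$$\mathbb E\sum_{i=1}^n\big[(q_i^{\theta'}-\bar m_i)^2+2(m_i-\bar m_i)^2\big]\le K(2kL+2)+Cn/\sqrt K.$$
The theorem follows from (5.7) and $(a+b+c)^2\le3(a^2+b^2+c^2)$. Numerical errors of at most one in the objective (2.5) and in the Euclidean norm of $\hat q-q^{\hat\theta}$ change only the constant. ∎

For Theorem 3.5 we show that two attractive laws have similar conditional probabilities wherever they overlap. Let $\pi$ and $\pi'$ be attractive on $\{0,1\}^n$. From now on, primes mark quantities belonging to $\pi'$. Let $\pi\wedge\pi'$ be the measure with masses $\min(\pi(y),\pi'(y))$, and put
$$\omega(a,b)=\min\{(b-a)_+,\ a,\ 1-b\}.$$

**Lemma 5.2.** *For $u>0$, outside a set of $\pi\wedge\pi'$-measure at most $52e^{-u}$,*
$$\sum_i\omega(m_i,m_i')^2\le314\sqrt{nu}.$$

**Proof.** *Step 1: time reversal.* Given weights $c_i(y_{-i})\in[0,1]$, put $Z_c(y)=\sum_ic_i(y_i-m_i)$. Let $Y_t$ be the birth process in which a zero at site $i$ becomes a one at rate $c_im_i$. Consider also the death process in which a one becomes a zero at rate $c_i(1-m_i)$. Start both from $\pi$.

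These rates are in detailed balance with respect to $\pi$, and the total death rate minus the total birth rate is $Z_c$. So the density of a reversed path under the death process, divided by the density of the path under the birth process, is $\exp(-\int_0^TZ_c(Y_t)dt)$. This is a standard path-reversal identity (compare Lebowitz and Spohn, 1999). The ratio has mean one, and therefore
$$\pi\Big\{y:\ \mathbb P_y\Big(\int_0^TZ_c(Y_t)\,dt\le-u\Big)\ge\frac18\Big\}\le8e^{-u}.\tag{5.8}$$

*Step 2: most configurations are stable.* Put $\delta=\sqrt{u/n}$ and take $c\equiv1$. Starting from $y$, let
$$N_t=|Y_t|-|y|,\qquad\Phi_t=\sum_i[m_i(Y_t)-m_i(y)].$$
Both processes are nondecreasing, $\mathbb E_yN_t\le nt$, and $Z_1(Y_t)=Z_1(y)+N_t-\Phi_t$. Call $y$ *stable for $\pi$* if $\mathbb P_y(\Phi_\delta>35n\delta)\le1/4$.

Suppose that $y$ is unstable and $Z_1(y)\le n\delta$. With probability at least $1/8$, both $\Phi_\delta>35n\delta$ and $N_{2\delta}\le16n\delta$. In that case
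$$\int_0^{2\delta}Z_1(Y_t)\,dt\le34n\delta^2-35n\delta^2=-u.$$
Lemma 2.1 and Hoeffding's lemma give $\pi(Z_1>n\delta)\le e^{-2u}$. By (5.8), the unstable set has $\pi$-measure at most $9e^{-u}$. The same holds for $\pi'$.

*Step 3: comparison.* Take $c_i=\omega(m_i,m_i')$ and run the birth process of $\pi'$ with these weights. Its rates $c_im_i'$ are at most $\min(m_i,m_i')$. By attraction, it can be coupled below each of the two unweighted birth processes.

Suppose that $y$ is stable for both laws. With probability at least $3/8$, the following hold for all $t\le\delta$:
$$\sum_i|m_i(Y_t)-m_i(y)|\le35n\delta,\qquad\sum_i|m_i'(Y_t)-m_i'(y)|\le35n\delta,\qquad N_t\le8n\delta.$$
The function $\omega(a,b)(v-b)$ is 2-Lipschitz in each argument on $[0,1]^3$. So on this event $Z_c'=\sum_ic_i(y_i-m_i')$ moves by at most $156n\delta$. If $Z_c'(y)\le-157n\delta$, its integral over $[0,\delta]$ is then at most $-u$. By (5.8) for $\pi'$, outside a set of $\pi\wedge\pi'$-measure at most $26e^{-u}$,
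$$\sum_ic_i(y_i-m_i')\ge-157n\delta.$$
Now reflect $y\mapsto1-y$ and exchange the two laws. Since $\omega(1-b,1-a)=\omega(a,b)$, outside another such set we have $\sum_ic_i(y_i-m_i)\le157n\delta$. Subtract the two bounds and use $c_i^2\le c_i(m_i'-m_i)$. ∎

The weight $\omega$ is small at nearly frozen sites. We handle those sites by interpolating between the two laws.

**Lemma 5.3.** *Suppose also that $\pi\propto e^H$ and $\pi'\propto e^{H'}$ with $\|H\|_\infty,\|H'\|_\infty\le B$. For $u\ge1$, outside a set of $\pi\wedge\pi'$-measure at most $CL^2e^{-u}$,*
$$\sum_i(m_i-m_i')^2\le CL^2\sqrt{nu}.$$

**Proof.** We may assume $u\le n$. For $t\in[0,1]$, the law $\pi^{(t)}\propto\pi^{1-t}\pi'^{\,t}$ is attractive and has log-odds $(1-t)\eta_i+t\eta_i'$. Its normalizing constant is at most one by Hölder's inequality, so $\pi^{(t)}\ge\pi\wedge\pi'$.

For each integer $l\ge0$ with $2^l\le8B$, divide $[0,1]$ into $2^l$ equal intervals. Keep the first and the last $\lceil2L\rceil+1$ of them. This keeps at most $CL^2$ intervals in total. Apply Lemma 5.2, in both orders, to the laws at the endpoints of each kept interval. The exceptional sets have total $\pi\wedge\pi'$-measure at most $CL^2e^{-u}$. We distinguish three kinds of sites.

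First suppose $\min(|\eta_i|,|\eta_i'|)<L$. Choose the least $l\ge0$ for which $\Delta=2^{-l}|\eta_i-\eta_i'|\le1$. Since $|\eta_i-\eta_i'|\le4B$, we have $2^l\le8B$. Also, either $l=0$ or $\Delta>1/2$.

Let $\zeta$ be the point between $\eta_i$ and $\eta_i'$ closest to zero, and put $v=m(\zeta)(1-m(\zeta))$. The point $\zeta$ is within $L$ of an endpoint, so some kept interval of level $l$ has log-odds covering it. The logarithm of $m(1-m)$ is 1-Lipschitz. Hence on that interval $m$, $1-m$ and $dm/d\eta$ are all at least $v/e$. Its value of $\omega$ at site $i$, in one of the two orders, is therefore at least $v\Delta/e$. On the other hand,
$$|m_i-m_i'|\le4v\min(1,|\eta_i-\eta_i'|)\le8v\Delta.$$
Indeed, the derivative is at most $v$ between $\eta_i$ and $\eta_i'$. In addition, $4v=1$ if $\zeta=0$, while $|m_i-m_i'|\le2v$ otherwise. These sites thus contribute at most $CL^2\sqrt{nu}$.

Next suppose that both log-odds are at least $L$, or both are at most $-L$. Such sites contribute at most $ne^{-2L}\le1$.

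At each remaining site, one log-odds is at most $-L$ and the other is at least $L$. Under one of the laws, the site is then a one with log-odds at most $-L$ or a zero with log-odds at least $L$. Apply Lemma 2.1 with $F(v,\eta)=\exp(1\{v=1,\eta\le-L\}-2e^{-L})$. It gives
$$\pi\big(\#\{i:y_i=1,\ \eta_i\le-L\}>u+2\big)\le e^{-u}.$$
The other three counts obey the same bound under their respective laws. Outside a set of $\pi\wedge\pi'$-measure $4e^{-u}$, these sites contribute at most $4(u+2)\le12\sqrt{nu}$. ∎

**Proof of Theorem 3.5.** (i) Let $\theta'\in\mathcal N$ approximate $\tilde\theta$. Then $|m_i^{\theta'}-m_i^{\tilde\theta}|\le1/n$ and
$$\pi_{\theta'}(y)\ge e^{-2}\pi_{\tilde\theta}(y)\ge e^{-2}\pi_{\theta^*}(y).$$
So on the set of samples that select a given $\theta'$, we have $\pi_{\theta^*}\le e^2(\pi_{\theta^*}\wedge\pi_{\theta'})$. Apply Lemma 5.3 with $u=3kL$ and sum over $\mathcal N$. With probability at least $1-CL^2e^{-2kL}\ge1-C/n$,
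$$\sum_i(m_i^{\theta'}-m_i^{\theta^*})^2\le CL^2\sqrt{nkL}.$$
The loss is at most one, so (i) follows.

(ii) We use recursive majority, a standard function with many pivotal inputs. Fix an odd $b\ge3$ with $b^\gamma\ge7$, and put $a=b^{-1/2}$. Choose $d\ge0$ with $b^d\le n/k<b^{d+1}$.

Place spins $\sigma_i=2y_i-1$ on the leaves of the complete $b$-ary tree of depth $d$. At an internal node $v$, let $M_v$ be the sum of the values of its children, and give $v$ the value $\operatorname{sign}M_v$. Define
$$G_d(\sigma,r)=a\sum_{v\text{ internal}}|M_v|+ar\,\sigma_{\rm root}.$$
For odd $M$ and $r=\pm1$ we have $|M+r|=|M|+r\operatorname{sign}M$. Writing $\sigma^{(j)}$ for the leaves of the $j$th subtree, it follows that
$$G_d(\sigma,r)=\max_{r'=\pm1}\Big\{arr'+\sum_{j=1}^bG_{d-1}(\sigma^{(j)},r')\Big\},\qquad G_0(\sigma,r)=ar\sigma.$$
By induction, $G_d$ is jointly supermodular in $(\sigma,r)$, and flipping one leaf changes it by at most $2a$.

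Take $k$ disjoint trees. Let $H_\theta$ be the sum of their functions $G_d(\cdot,\theta_j)$, with $\theta\in[-1,1]^k$, so that unused sites are fair coins. Each term is a convex combination of $G_d(\cdot,1)$ and $G_d(\cdot,-1)$, hence supermodular. The trees have at most $2n$ nodes in total, so (III) holds with $B=2n$.

Call a leaf *pivotal* if flipping it changes the value of its root. Under $\theta=0$, sign symmetry lets us generate each tree from the root downwards. Given the value of a node, its children form a pattern with that majority, drawn with probability proportional to $e^{a|M|}$. For $b$ fair signs, $\mathbb P(|M|=1)\ge b^{-1/2}$ and $\mathbb Ee^{a|M|}\le2\sqrt e$. When $|M|=1$, exactly $(b+1)/2$ children can change the majority. The expected number of pivotal leaves in one tree is therefore at least
$$\Big(\frac{b+1}2\cdot\frac1{2\sqrt{eb}}\Big)^d\ge(\sqrt b/7)^d\ge\Big(\frac n{kb}\Big)^{1/2-\gamma}.$$

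Give $\theta$ the uniform prior on $\{-1,1\}^k$. Each tree contributes a factor $e^{a\theta_j\sigma_{\rm root}}/\cosh a$ to the likelihood ratio against $\theta=0$. Thus the marginal law of $y$ is $\pi_0$, and both values of each $\theta_j$ have posterior probability at least $1/(1+e^2)$.

At a pivotal leaf, the log-odds under $\theta_j=\pm1$ differ by $4a$ and lie in $[-2a,2a]$. The posterior variance of $m_i^\theta$ at such a leaf is thus at least $c/b$, for an absolute constant $c>0$. The Bayes risk is at least
$$\frac kn\cdot\frac cb\Big(\frac n{kb}\Big)^{1/2-\gamma}=c_\gamma(k/n)^{1/2+\gamma}.\qquad∎$$
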